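\documentclass[10pt]{article}
\usepackage{a4wide}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cova}{Cov}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\begin{document}

\title{A short proof of an extremal property of the normal distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The covariance matrix of a strongly log-concave density on $\RR^d$ is at most its strong log-concavity parameter, and Hillion, Johnson and Saumard showed that the two matrices coincide only for a Gaussian. We give a short, self-contained proof of both facts, by conditioning the difference of two independent copies on their sum. The proof needs no smoothing and no reduction of the dimension, and it uses neither the Brascamp--Lieb inequality nor Pr\'ekopa's theorem.
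\end{abstract}

\section{Introduction and definitions}

This note concerns densities on $\RR^d$ obtained by multiplying a Gaussian density by a log-concave function; see \cite{SW} for background. We write $\gamma_{\mu,\Sigma}$ for the density of $\mathcal{N}_d(\mu,\Sigma)$, and $\gamma=\gamma_{0,I}$. All functions are Borel measurable.

\begin{definition}
Let $\Sigma$ be a symmetric positive definite $d\times d$ matrix.
\begin{enumerate}
\item A function $g:\RR^d\to[0,\infty)$ is log-concave if $\log g:\RR^d\to[-\infty,\infty)$ is concave.
\item A random vector $X$ is strongly log-concave with parameter $\Sigma$, written $X\in SLC(\Sigma,d)$, if it has a density $g\gamma_{0,\Sigma}$ with $g$ log-concave.
\end{enumerate}
\end{definition}

The function $g$ may vanish or be discontinuous, as it does when a Gaussian vector is conditioned to lie in a convex body.

Hillion, Johnson and Saumard \cite{HJS} proved that every $X\in SLC(\Sigma,d)$ satisfies $\cova(X)\preceq\Sigma$ in the Loewner order, and that equality forces $X$ to be Gaussian. The inequality itself goes back to Brascamp and Lieb \cite[Theorems 4.1 and 5.1]{BL}. The proof in \cite{HJS} combines the Brascamp--Lieb variance inequality, a regularization by convolution, and a characterization of the Gaussian due to Chen and Lou \cite{CL}. A version of the result appears in \cite[Proposition 3.13]{MNT}, where the bound is again obtained from the variance inequality and an approximation. The bound also follows from Caffarelli's contraction theorem \cite{Caf}. Finer rigidity statements, in which a Gaussian factor splits off, are given in \cite{DF} and \cite[Corollary 5.4]{NT}.

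The shortest earlier route that we know reduces the problem to $d=1$ by Pr\'ekopa's theorem on log-concave marginals \cite{Pre}, and then applies a one-dimensional argument and the Cram\'er--Wold device. This leaves the whole multivariate difficulty inside Pr\'ekopa's theorem, which can in turn be recovered from the covariance bound (Remark~\ref{rem:prekopa}).

Our proof uses none of these results. It rests on two observations: an even log-concave function is non-increasing along rays from the origin, and the normalized difference of two independent copies of $X$, given their sum, is symmetric and strongly log-concave. In Section~\ref{sec:bound}, the first observation shows that a certain constant $K$ is finite, and the second shows that $K^2\le K$. This yields the covariance bound. In Section~\ref{sec:equality}, the same two observations settle the case of equality. We do not revisit the one-dimensional Stein-type inequalities of \cite{HJS} or their discrete analogs, whose proofs are already elementary.

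\section{The covariance bound via two independent copies}\label{sec:bound}

\begin{theorem}[{\cite[Theorem 4]{HJS}}]\label{thm:main}
Let $\Sigma$ be symmetric positive definite and let $X\in SLC(\Sigma,d)$.
\begin{enumerate}
\item[(a)] We have $\cova(X)\preceq\Sigma$.
\item[(b)] If $\cova(X)=\Sigma$, then $X\sim\mathcal{N}_d(\mu,\Sigma)$ for some $\mu\in\RR^d$.
\end{enumerate}
\end{theorem}

If $X$ has density $g\gamma_{0,\Sigma}$, then $\Sigma^{-1/2}X$ has density $g(\Sigma^{1/2}x)\gamma(x)$. It is therefore enough to treat $\Sigma=I$.

Write $Y\in\cS$ if $Y$ has a density $h\gamma$ with $h$ log-concave and \emph{even}. For such an $h$,
\begin{equation}\label{eq:ray}
h(y)\le h(sy)\qquad\text{for all } y\in\RR^d \text{ and } 0\le s\le1,
\end{equation}
because $sy$ lies on the segment from $-y$ to $y$.

Now let $X,X'$ be independent, each with density $g\gamma$ where $g$ is log-concave, and set
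\[
U=\frac{X+X'}{\sqrt2},\qquad W=\frac{X-X'}{\sqrt2}.
\]
This change of variables is orthogonal, so $(U,W)$ has density
\begin{equation}\label{eq:double}
h_u(w)\gamma(u)\gamma(w),\qquad\text{where}\quad
h_u(w)=g\Big(\frac{u+w}{\sqrt2}\Big)\,g\Big(\frac{u-w}{\sqrt2}\Big).
\end{equation}
Each $h_u$ is even and log-concave. Hence, \emph{conditionally on $U$, the vector $W$ belongs to $\cS$}, almost surely.

Rotating two copies in this way is a classical device. It occurs in Lieb's work on Gaussian maximizers \cite{Lieb}, in Ball's inequality for Brascamp--Lieb constants (see \cite{BCCT}), and in the work of Schechtman, Schlumprecht and Zinn on Gaussian correlation \cite{SSZ}. Closest to our setting, Nakamura and Tsuji \cite{NT} and Milman, Nakamura and Tsuji \cite{MNT} apply it to strongly log-concave functions, together with regularization and the central limit theorem. Here we use it to remove a constant from a crude estimate, in the spirit of the tensor power trick. The resulting inequality is well known; only the argument is offered as new.

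\begin{proposition}\label{prop:laplace}
If $Y\in\cS$ and $\theta\in\RR^d$, then $\EE e^{\theta\cdot Y}\le e^{|\theta|^2/2}$. Consequently $\EE(\theta\cdot Y)^2\le|\theta|^2$.
\end{proposition}

\begin{proof}
Fix $0<a<1$, and let
\[
K=\sup\Big\{e^{-|\theta|^2/(2a)}\,\EE e^{\theta\cdot Y}\ :\ Y\in\cS,\ \theta\in\RR^d\Big\}.
\]
Put $s=\sqrt{1-a}$, and let $Y\in\cS$ have density $h\gamma$. By the inequality $\theta\cdot y\le|\theta|^2/(2a)+a|y|^2/2$ and by \eqref{eq:ray},
\[
e^{-|\theta|^2/(2a)}\,\EE e^{\theta\cdot Y}\le\int h(y)\gamma(sy)\,dy\le\int h(sy)\gamma(sy)\,dy=s^{-d}.
\]
Thus $K$ is finite. Next let $Y'$ be an independent copy of $Y$, and form $U$ and $W$ from $Y$ and $Y'$. Since $Y'$ is symmetric, and $W$ belongs to $\cS$ conditionally on $U$,
\[
\big(\EE e^{\theta\cdot Y}\big)^2=\EE e^{\theta\cdot(Y-Y')}
=\EE\Big[\EE\big[e^{\sqrt2\,\theta\cdot W}\,\big|\,U\big]\Big]\le Ke^{|\theta|^2/a}.
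\]
Dividing by $e^{|\theta|^2/a}$ and taking the supremum gives $K^2\le K$, so $K\le1$. Letting $a\to1$ proves the first claim. For the second, symmetry gives
\[
1+\tfrac{t^2}{2}\,\EE(\theta\cdot Y)^2\le\EE\cosh(t\,\theta\cdot Y)=\EE e^{t\theta\cdot Y}\le e^{t^2|\theta|^2/2},
\]
and we compare the terms of order $t^2$ as $t\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Form $U$ and $W$ from $X$ and an independent copy $X'$. By Proposition~\ref{prop:laplace}, almost surely
\begin{equation}\label{eq:cond}
\EE\big[(\theta\cdot W)^2\,\big|\,U\big]\le|\theta|^2\qquad\text{for all }\theta\in\RR^d.
\end{equation}
So $X-X'$ is square integrable, and by Fubini's theorem so is $X$. Taking expectations in \eqref{eq:cond}, we obtain $\var(\theta\cdot X)=\EE(\theta\cdot W)^2\le|\theta|^2$.
\end{proof}

\section{The case of equality using monotonicity along rays}\label{sec:equality}

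For $d=1$, the case of equality is also derived in \cite[Section 3]{HJS} from ``Chebyshev's other inequality'', which says that oppositely monotone functions are negatively correlated. Thanks to \eqref{eq:ray}, the familiar sign argument behind that inequality can be applied to $h$ itself along each ray, in any dimension.

\begin{proposition}\label{prop:rigid}
Let $Y$ have density $h\gamma$ with $h$ even and log-concave. If $\EE|Y|^2=d$, then $h$ is constant.
\end{proposition}

\begin{proof}
Let $Z\sim\mathcal{N}_d(0,I)$, and put $\bar h(y)=h(\sqrt d\,y/|y|)$ for $y\ne0$. Both $h$ and $\bar h$ are bounded by $h(0)$. We have $\EE[(|Z|^2-d)h(Z)]=0$ by assumption, and $\EE[(|Z|^2-d)\bar h(Z)]=0$ because $|Z|$ and $Z/|Z|$ are independent. Therefore
\[
\EE\big[(|Z|^2-d)\,(h(Z)-\bar h(Z))\big]=0.
\]
By \eqref{eq:ray} the integrand is never positive, so $h=\bar h$ almost everywhere. As $\bar h$ is constant on rays, almost every $y$ satisfies $h(y)=h(y/n)$ for all integers $n\ge1$.

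The set $\{h>0\}$ is convex, symmetric and of positive measure. The origin thus lies in its interior, where the concave function $\log h$ is continuous. Letting $n\to\infty$ gives $h=h(0)$ almost everywhere. Finally, the set $\{h=h(0)\}=\{h\ge h(0)\}$ is convex and has full measure, so it is all of $\RR^d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $X$ have density $g\gamma$ and covariance $I$, so that $\EE|W|^2=d$. By \eqref{eq:cond} we have $\EE[|W|^2\mid U]\le d$, and so equality holds almost surely. Proposition~\ref{prop:rigid} then provides a point $u$ for which the function $h_u$ in \eqref{eq:double} is a constant $c>0$. In other words, $g$ is positive everywhere and
\[
\log g(x)=\log c-\log g(\sqrt2\,u-x)\qquad\text{for all }x\in\RR^d.
\]
The left side is concave in $x$ and the right side is convex. Hence $\log g(x)=\mu\cdot x+b$ for some $\mu\in\RR^d$ and $b\in\RR$, and the probability density $g\gamma$ equals $\gamma_{\mu,I}$.
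\end{proof}

As observed in \cite{HJS}, in (b) it suffices to assume that $\var(X_j)=\Sigma_{jj}$ for every $j$. Indeed, by (a) the matrix $\Sigma-\cova(X)$ is then positive semi-definite with zero diagonal, so it vanishes.

\begin{remark}\label{rem:prekopa}
A standard computation, not needed above, leads from Theorem~\ref{thm:main}(a) back to Pr\'ekopa's theorem. Let $G$ be a log-concave density on $\RR^k\times\RR^m$, and let $C_z$ be the covariance matrix of the density proportional to $G\gamma_{z,\Sigma}$. Differentiation under the integral sign gives
\[
\nabla^2\log(G*\gamma_{0,\Sigma})(z)=\Sigma^{-1}(C_z-\Sigma)\Sigma^{-1}\preceq0,
\]
so $G*\gamma_{0,\Sigma}$ is log-concave. Let $M(x)=\int G(x,y)\,dy$ and take $\Sigma=\mathrm{diag}(\varepsilon I_k,RI_m)$. As $R\to\infty$, the function $(2\pi R)^{m/2}(G*\gamma_{0,\Sigma})(\cdot,0)$ tends pointwise to $M*\gamma_{0,\varepsilon I_k}$, which is therefore log-concave. Letting $\varepsilon\to0$ along a suitable sequence exhibits the marginal $M$ as an almost everywhere limit of log-concave functions, so $M$ has a log-concave version.
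\end{remark}

\end{document}
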